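# From Oracle Gain to Realized Gain: Two Thresholds for Averaging Nested Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For nested linear models, the optimal model averaging weights improve on the optimal single model by an amount $\Delta_n$, which we call the oracle gain. We determine how much of this gain an estimator can be guaranteed to realize. Consider $M$ candidates that add one predictor at a time in order of importance, with independent standard normal errors. Suppose that $\Delta_n\ge\delta$, where $1\le\delta\le\sqrt M$, and let $M\to\infty$. If $\delta$ is below a small multiple of $\sqrt{\log M}$, every estimator is worse than the optimal single model at some such signal. If $\sqrt{\log M}\ll\delta\ll\log M$, the largest guaranteed share of the gain is asymptotic to $2\kappa\delta/\log M$, where $\kappa=\min_{u>0}(e^u-1)/u^2\approx1.544$. A new averaging rule, tuned to $\delta$, attains this share. If $\delta\ge\log M$, the share that must be lost has exact order $(\log M/\delta)^{2/3}$, and Mallows model averaging attains this order. Our bound for Mallows averaging extends to grouped and arbitrarily ordered predictors, and to Gaussian errors with any known positive definite covariance.

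*Some key words:* Minimax lower bound, model averaging, model selection, oracle gain, phase transition.

## 1 Introduction

Model selection (MS) uses one of several candidate models, whereas model averaging (MA) combines them. Peng and Yang (2022) compared the two through the difference $\Delta_n$ between their oracle risks. Xu and Zhang (2022) carried this comparison to general nested linear models. For ordered predictors, they showed that $\Delta_n$ is at most half of the oracle MS risk, and gave conditions under which it is a substantial or a negligible part of that risk. Cui and Yang (2026) found necessary and sufficient conditions for homoscedastic errors, together with confidence intervals for the relative gain.

An oracle gain is useful only if a feasible procedure collects it. The papers above pass from oracles to procedures through asymptotic optimality. This settles the matter when $\Delta_n$ is a fixed fraction of the risk. Otherwise the error in that argument may exceed $\Delta_n$, and it does not even give the sign of the realized gain.

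Finite sample results leave a similar gap. The bounds of Kneip (1994) for $C_p$, and of Peng, Li and Yang (2025) for the Mallows model averaging (MMA) of Hansen (2007), have remainders at least of the order of the square root of the oracle risk. Peng (2026) obtained minimax excess risks over general families of affine estimators. Bellec and Yang (2020) matched the best ordered smoother up to an additive constant. Chen, Klusowski and Tan (2023) proved that stacking dominates a data-selected nested model when successive models differ by at least three dimensions. None of these results measures the cost of estimation against $\Delta_n$, and we know of no lower bound of that kind. Our contributions are as follows.

**(i)** For Gaussian errors with known covariance, we bound the excess risk of MMA by a quantity that depends on $\Delta_n$ and not on the oracle risk. For white noise and $M$ ordered single-predictor steps, we show that no estimator improves its order over the signals with $\Delta_n\ge\delta$, when $\log M\le\delta\le\sqrt M$.

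**(ii)** In the latter setting, we find a second threshold, of order $\sqrt{\log M}$, for beating the oracle MS at all. Between the two thresholds we obtain the attainable share of the gain with its exact constant.

Section 2 gives the setting and two questions, which Sections 3 and 4 answer. Section 5 contains two examples and Section 6 concludes. Proofs are in the Appendix.

## 2 Model Setting and Questions

Let $y=\mu+\varepsilon\in\mathbb R^n$. There are $M=M_n\ge2$ nested least squares candidates with nonstochastic designs. Their hat matrices $P_1,\dots,P_M$ have ranks $1\le\nu_1<\dots<\nu_M$. For $w$ in the unit simplex $\mathcal W_n$, put $P(w)=\sum_mw_mP_m$ and
$$L_n(m)=\|P_my-\mu\|^2,\qquad L_n(w)=\|P(w)y-\mu\|^2 .$$
The risks $R_n(m)$ and $R_n(w)$ are the expectations of these losses, and $m_n^*$ and $w_n^*$ minimize them. The *oracle gain* and the *realized gain* of an estimator $\hat\mu$ are
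$$\Delta_n=R_n(m_n^*)-R_n(w_n^*),\qquad G_n(\hat\mu)=R_n(m_n^*)-E\|\hat\mu-\mu\|^2 .$$

With $P_0=0$, write
$$D_m=P_m-P_{m-1},\qquad b_m=\|D_m\mu\|^2,\qquad v_m=\mathrm{tr}(D_m\Omega),$$
where $\Omega=\mathrm{Cov}(\varepsilon)$. The ratio $b_m/(nv_m)$ is the grouped variable importance of Xu and Zhang (2022).

**Assumption 1.** $\varepsilon\sim N(0,\Omega)$, where $\Omega$ is known and positive definite, and $\lambda_{\max}(\Omega)=1$.

**Assumption 2.** $\Omega=I_n$ and $\nu_m=m$.

**Assumption 3.** $b_m/v_m$ is non-increasing in $m$.

The normalization in Assumption 1 only fixes the unit of risk. Assumptions 2 and 3 describe a favorable case for estimation, which is where lower bounds are most informative.

Under Assumptions 1 and 2, let $\mathcal U_n(\delta)$ be the set of means that satisfy Assumption 3, $\|\mu\|^2\le n$ and $\Delta_n\ge\delta$. Define the *attainable share*
$$F_n(\delta)=\sup_{\hat\mu}\ \inf_{\mu\in\mathcal U_n(\delta)}\frac{G_n(\hat\mu)}{\Delta_n}.$$
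The supremum is over all estimators, not only averages of the candidates. Clearly $F_n$ is non-decreasing. We ask two questions.

**Q1.** How large must the oracle gain be for almost all of it to be attainable?

**Q2.** How large must it be for the attainable share to be positive, and what is the share then?

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal unless stated otherwise. The relations $\asymp$ and $\sim$ mean that the ratio is bounded above and below, and that it tends to one, respectively. We write $\|W\|_p=(E|W|^p)^{1/p}$.

## 3 Realizing the Whole Gain

### 3.1 An Upper Bound for MMA

For $\rho\ge1$, let $\hat w_\rho$ minimize
$$\|y-P(w)y\|^2+2\rho\,\mathrm{tr}\{P(w)\Omega\}\tag{3.1}$$
over $\mathcal W_n$. Then $\hat w_1$ is the MMA weight vector. Let $\hat m$ be the $C_p$ choice, which minimizes (3.1) with $\rho=1$ over single models.

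**Theorem 1.** *Suppose that Assumption 1 holds. For every $\mu$,*
$$E L_n(\hat w_1)-R_n(w_n^*)\le C\{\Delta_n^{1/3}(\log\nu_M)^{2/3}+\log\nu_M\},\tag{3.2}$$
*and*
$$R_n(m_n^*)-C\sqrt{1+\Delta_n}\le E\min_mL_n(m)\le EL_n(\hat m)\le R_n(m_n^*)+C\sqrt{1+\Delta_n}.\tag{3.3}$$

The theorem needs no condition on the ordering, the group sizes or $\lambda_{\min}(\Omega)$. Unlike the bound of Peng, Li and Yang (2025), it does need Gaussian errors with known covariance. It has the following immediate consequence.

**Corollary 1.** *Suppose that Assumption 1 holds and $\Delta_n/\log\nu_M\to\infty$. Then every data-driven selection rule $\tilde m$ satisfies*
$$EL_n(\tilde m)-EL_n(\hat w_1)\ge\{1-o(1)\}\Delta_n .$$

This holds however small $\Delta_n/R_n(m_n^*)$ is.

### 3.2 A Matching Lower Bound

**Theorem 2 (Answer to Question Q1).** *Suppose that Assumptions 1 and 2 hold. For all sufficiently large $M$ and all $\delta\in[\log M,\sqrt M]$,*
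$$c\Big(\frac{\log M}{\delta}\Big)^{2/3}\le1-F_n(\delta)\le C\Big(\frac{\log M}{\delta}\Big)^{2/3}.$$
*MMA achieves the upper bound.*

Hence neither the cube root nor its logarithmic factor in (3.2) can be improved by any estimator.

## 4 Realizing a Part of the Gain

Put
$$\kappa=\min_{u>0}\frac{e^u-1}{u^2}\approx1.544 .$$
Let $u_*\approx1.594$ be the minimizer, and let $a=\sqrt{u_*/2}$.

### 4.1 A Limit for All Estimators

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, whenever $1\le\delta\le c_\epsilon\log M$,*
$$F_n(\delta)\le(1+\epsilon)\frac{2\kappa\delta}{\log M}-\frac c\delta .$$

The obstacle lies in the predictors that the oracle MS discards. A run of $d$ of them with $b_m\asymp d^{-1/2}$ contributes a constant to $\Delta_n$, but it is only at the boundary of detectability. The length $d$ can lie on any of about $\log M$ scales, and the estimator pays for every scale that it tries.

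### 4.2 An Averaging Rule That Attains the Limit

Fix $x_0>0$. Let $\phi(x)=e^{ax-a^2}$ for $x\le x_0$, and continue $\phi$ along its tangent line for $x>x_0$. Then $\phi$ is positive, increasing, convex and Lipschitz.

We move a little weight from the $C_p$ model to each larger model. Put $\lambda=\delta/(2a\log M)$. Let $\hat\gamma_m=1$ for $m\le\hat m$, and for $m>\hat m$ let
$$\hat\gamma_m=\min\Bigg\{1,\ \lambda\sum_{l=m}^M(l-\hat m)^{-3/2}\,\phi\bigg(\frac{\|(P_l-P_{\hat m})y\|^2-(l-\hat m)}{\sqrt{l-\hat m}}\bigg)\Bigg\}.$$
For $\eta\in(0,1)$, define
$$\check\mu=\sum_{m=1}^M\hat\gamma_mD_my,\qquad\tilde\mu=(1-\eta)\check\mu+\eta P(\hat w_{5/4})y .$$
Since $\hat\gamma_m$ is non-increasing, both are MA estimators with weights in $\mathcal W_n$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold. For every $\epsilon\in(0,1)$ there are $x_0,c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, such that with $\eta=\epsilon/8$ and $1\le\delta\le c_\epsilon\log M$,*
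$$G_n(\tilde\mu)\ge\frac{2\kappa\delta}{\log M}\{(2-\epsilon)\Delta_n-(1+\epsilon)\delta\}-C_\epsilon .$$
*In particular, $F_n(\delta)\ge(1-2\epsilon)\,2\kappa\delta/\log M-C_\epsilon/\delta$.*

The first inequality does not require $\Delta_n\ge\delta$. With the fixed choice $\delta=\sqrt{\log M}$ and $M$ large, the rule never loses more than a constant to the oracle MS. It beats that oracle once $\Delta_n$ exceeds a large multiple of $\sqrt{\log M}$.

Theorems 2–4 and the monotonicity of $F_n$ give the following summary.

**Corollary 2 (Answer to Questions Q1 and Q2).** *Suppose that Assumptions 1 and 2 hold, $M\to\infty$ and $1\le\delta\le\sqrt M$.*

*(i) For large $M$, $F_n(\delta)<0$ if $\delta\le c\sqrt{\log M}$, and $F_n(\delta)>0$ if $\delta\ge C\sqrt{\log M}$.*

*(ii) If $\delta/\sqrt{\log M}\to\infty$ and $\delta/\log M\to0$, then $F_n(\delta)\sim2\kappa\delta/\log M$.*

*(iii) $F_n(\delta)\to1$ if and only if $\delta/\log M\to\infty$.*

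**Remark 1.** The means used in both lower bounds satisfy Assumptions 1–6 and Condition M2 of Xu and Zhang (2022), so those conditions do not remove the thresholds. The lower bounds are minimax statements, and these means vary with $n$. A smaller gain may well be realized at a particular signal.

## 5 Two Examples

We use Assumptions 1 and 2 and an orthonormal design, so that $b_m=n\beta_m^2$ for regression coefficients $\beta_m$. In both examples $\Delta_n=o\{R_n(m_n^*)\}$, so asymptotic optimality cannot separate MS from MA.

**Example 5.1 (Few candidates).** Let $\beta_m=1/m$ and $M=\lfloor n^{3/8}\rfloor$, with at least $2M$ predictors in the true model. Then
$$R_n(m_n^*)\asymp n^{5/8},\qquad\Delta_n=\sum_{m=2}^M\frac1{1+b_m}\sim\frac{n^{1/8}}3 .$$
A remainder of order $R_n(m_n^*)^{1/2}$ would swamp this gain. By (3.2), MMA realizes all but $O\{n^{1/24}(\log n)^{2/3}\}$ of it.

**Example 5.2 (Fast decay).** Let $\beta_m=\exp(-m^\alpha)$ with $0<\alpha<1$, and let $M\ge(\log n)^{1/\alpha}$. Then $m_n^*\sim(\tfrac12\log n)^{1/\alpha}$. Near $m_n^*$, $\log b_m$ falls by an amount of order $(m_n^*)^{\alpha-1}$ per step, and
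$$\Delta_n=\sum_{m=2}^M\frac{\min(1,b_m^2)}{1+b_m}\asymp(\log n)^{1/\alpha-1}.$$
Corollary 1 applies for every such $M$ if $\alpha<1/2$. It applies for every $\alpha<1$ if $M$ is at most a power of $\log n$.

## 6 Conclusion

For ordered nested models in Gaussian white noise, a diverging oracle gain need not be attainable. Its size must be compared with $\sqrt{\log M}$ to decide whether any of it can be guaranteed, and with $\log M$ to decide whether almost all of it can.

We have not determined the exact share when $\delta\asymp\log M$, or whether one rule attains the constant $2\kappa$ without knowing $\delta$. Non-Gaussian errors and estimated covariances are also left open.

## Appendix

We drop the subscript $n$.

### A.1 Preliminaries

We use the isotonic form of nested averaging; see Ma, Foster and Stine (2015), Peng (2023), Chen, Klusowski and Tan (2023), and Cui and Yang (2026). For $m=2,\dots,M$, put
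$$s_m=b_m+v_m,\quad S_m=\|D_my\|^2,\quad V_m=S_m-s_m,\quad U_m=\varepsilon^\top D_my-v_m .$$
Both $U_m$ and $V_m$ are centered. For any of these sequences, write $x(k)=\sum_{m>k}x_m$, $1\le k\le M$.

With $t_m=\sum_{j<m}w_j$, the simplex corresponds to $0\le t_2\le\dots\le t_M\le1$, and
$$L(w)=L(M)+\sum_m\{t_m^2S_m-2t_m(v_m+U_m)\}.\tag{A.1}$$
Up to a term free of $w$, criterion (3.1) equals $\sum_m(t_m^2S_m-2\rho t_mv_m)$.

Let $\tau_m\in(0,1]$ be the non-decreasing isotonic regression of $v_m/s_m$ with weights $s_m$. By its convex minorant description, $v(k)\le\sum_{m>k}s_m\tau_m$, with equality if $k\in\{1,M\}$ or $\tau_k<\tau_{k+1}$. Put
$$f_t(k)=ts(k)-v(k),\qquad k_t=\max(\{1\}\cup\{m:\tau_m\le t\}).$$
Let $I_k$ be the set of integers in $(k\wedge k_t,\,k\vee k_t]$. Then
$$f_t(k_t)=H(t):=-\sum_ms_m(\tau_m-t)_+,\qquad f_t(k)-f_t(k_t)\ge\sum_{m\in I_k}s_m|\tau_m-t|.\tag{A.2}$$

By (A.1), $R(m^*)=R(M)+2H(1/2)$, and
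$$R(w^*)=R(M)-\sum_ms_m\tau_m^2=R(M)+2\int_0^1H(t)\,dt .$$
Therefore
$$\Delta=\sum_ms_m\min(\tau_m,1-\tau_m)^2 .$$
Let $\Delta_0$ be the part of this sum with $\tau_m\le3/4$, and let $N=1+\Delta_0$.

Define $\hat\tau_m$ and $\hat k_t$ in the same way, with $S_m$ in place of $s_m$. Then $\hat k_t$ minimizes $\hat f_t=tS-v=f_t+tV$, and $\hat m=\hat k_{1/2}$ almost surely. The weights $\hat w_\rho$ correspond to $t_m=\min(1,\rho\hat\tau_m)$. Since $t<\hat\tau_m$ exactly when $m>\hat k_t$, (A.1) gives
$$L(\hat w_\rho)=L(M)+2\rho\int_0^{1/\rho}(\rho tS-v-U)(\hat k_t)\,dt.\tag{A.3}$$

Finally, set
$$Z_t=\max_k\Big\{|U(k)-U(k_t)|+|V(k)-V(k_t)|-\frac{f_t(k)-f_t(k_t)}{4t}\Big\}\ge0 .$$

**Lemma A.1.** *Under Assumption 1,*
$$EZ_{1/2}\le C\sqrt N,\qquad\int_0^{1/2}EZ_t\,dt\le CN^{1/3},$$
$$\int_0^1EZ_t\,dt\le C\{\Delta^{1/3}(\log\nu_M)^{2/3}+\log\nu_M\}.$$

*Proof.* Let $W$ be $U$ or $V$, and use a subscript $I$ for a sum over an interval $I$. Then $W_I$ is a Gaussian polynomial of degree two, with variance at most $4b_I+2v_I$. Hypercontractivity gives $EW_I^4\le Cs_I^2$.

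By Theorem 1 of Móricz (1976), such a bound for all intervals implies the same bound, with a larger $C$, for the maximal partial sum over an interval. Thus, for $\omega>0$,
$$X_j=\max\{|W_{I_k}|:s_{I_k}\le2^j\omega^{-2}\}\quad\text{satisfies}\quad EX_j^4\le C4^j\omega^{-4}.$$
Using $E(X-x)_+\le EX^4/x^3$, we obtain
$$E\max_k(|W_{I_k}|-\omega s_{I_k})\le EX_0+\sum_{j\ge1}E(X_j-2^{j-1}/\omega)_+\le C/\omega .$$
For $h>0$, (A.2) gives $f_t(k)-f_t(k_t)\ge hs_{I_k}-h\sum_{|\tau_m-t|<h}s_m$. Taking $\omega=h/(8t)$ yields
$$EZ_t\le\frac{Ct}h+\frac h{4t}\sum_{m:|\tau_m-t|<h}s_m.\tag{A.4}$$

For the first claim take $h=N^{-1/2}/4$. The sum in (A.4) is then at most $16\Delta_0$.

For the second take $h=\vartheta t^{3/2}$ with $\vartheta=N^{-1/3}/2$. If $|\tau_m-t|<h$, then $t\le2\tau_m$ and $\tau_m\le3/4$. The integral of (A.4) is therefore at most
$$C/\vartheta+C\vartheta^2\sum_{\tau_m\le3/4}s_m\tau_m^2\le CN^{1/3}.$$

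For the third take $h=\vartheta t^{3/2}\ell(t)$, where $\ell(t)=\max(1-t,\nu_M^{-1/2})$ and $\vartheta\le1/2$. Now $|\tau_m-t|<h$ implies $t\le2\tau_m$ and $\ell(t)\le2\ell(\tau_m)$. The integral is at most
$$\frac{C\log\nu_M}\vartheta+C\vartheta^2\sum_ms_m\tau_m^2\ell(\tau_m)^2\le\frac{C\log\nu_M}\vartheta+C\vartheta^2(\Delta+1),$$
because $\sum_ms_m\tau_m=\sum_mv_m\le\nu_M$. Choose $2\vartheta=\min[1,\{\log\nu_M/(1+\Delta)\}^{1/3}]$. ∎

### A.2 Proof of Theorem 1

Write $[x]=x(\hat k_t)-x(k_t)$. Since $[\hat f_t]\le0$,
$$[\hat f_t-U]\le-[U]-\frac{[\hat f_t]}{4t}=-[U]-\frac{[V]}4-\frac{[f_t]}{4t}\le Z_t .$$
Also $E(\hat f_t-U)(k_t)=H(t)$. Hence (A.3) gives $EL(\hat w_1)\le R(w^*)+2\int_0^1EZ_t\,dt$, and Lemma A.1 proves (3.2).

Next, $L(k)=L(M)+2(\hat f_{1/2}-U)(k)$. The same inequality at $t=1/2$ gives
$$EL(\hat m)\le R(m^*)+2EZ_{1/2}\le R(m^*)+C\sqrt N.\tag{A.5}$$
The definition of $Z_{1/2}$ also gives $L(k)\ge L(k_{1/2})-2Z_{1/2}$ for every $k$. This proves (3.3). ∎

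### A.3 Proof of Theorem 2

The upper bound follows from (3.2). The lower bound uses priors with random signs, as in Ingster and Suslina (2003).

*Common setup.* Under Assumption 2, $D_m=\psi_m\psi_m^\top$ for orthonormal vectors $\psi_m$. The variables $z_m=\psi_m^\top y$ are independent $N(\xi_m,1)$, with $\xi_m^2=b_m$. We take $\mu=\sum_m\xi_m\psi_m$, so it suffices to estimate $\xi$ from $z$. Any prior supported on $\mathcal U(\delta)$ gives
$$F(\delta)\le\sup_{\hat\mu}EG(\hat\mu)\big/E\Delta,\tag{A.6}$$
where the expectations include the prior. Our priors consist of independent blocks of coordinates, so Bayes risks add over blocks. Coordinates not mentioned are zero.

Both priors begin with $m_0=\lfloor\frac14\log_2M\rfloor$ independent leading coordinates. The $m$th has the squared cosine density on $[2^{-m-1}\sqrt n,\,2^{-m}\sqrt n]$, whose Fisher information is $\mathcal I_m=16\pi^24^m/n$. The van Trees inequality (Gill and Levit, 1995) bounds its Bayes risk below by $1/(1+\mathcal I_m)$.

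The leading coordinates thus have total Bayes risk at least $m_0-CM^{-1/2}$. They contribute at most $m_0$ to either oracle risk, at most $CM^{-1/2}$ to $\Delta$, and at most $n/3$ to $\|\mu\|^2$. Under Assumption 3, each later coordinate contributes $\min(1,b_m)$ to $R(m^*)$ and $b_m/(1+b_m)$ to $R(w^*)$.

*The prior.* Let
$$K=\lfloor(\log M)/30\rfloor,\qquad Q=\lceil(2\delta/K)^{1/3}\rceil,\qquad\omega_i=2^{-i}M^{-1/5}.$$
For large $M$ we have $Q\le M^{1/6}$. After the leading coordinates, place blocks $(i,j)$, $1\le i\le K$, $1\le j\le Q$, in lexicographic order. Block $(i,j)$ has length $n_i=\lceil Q^2/\omega_i^2\rceil$. Its coordinates are $\pm\sqrt b$ with independent fair signs, where the common value $b$ is uniform on
$$\{\omega_i(2-j/Q),\ \omega_i(2-(j-1)/Q)\}.$$

The total length is at most $3M^{9/10}4^K\le M/2$, and the $b_m$ are non-increasing. Moreover,
$$\delta\le KQ^3/2\le\Delta\le8KQ^3+1\le C\delta .$$
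So the prior is supported on $\mathcal U(\delta)$.

*The Bayes risk of a block.* Given $b$, the posterior mean applies $\pi_b(z)=\sqrt b\tanh(\sqrt b\,z)$ to each coordinate. The Bayes risk is
$$E\|\xi-\pi_b(z)\|^2+E\|\pi_b(z)-E(\xi\mid z)\|^2.\tag{A.7}$$
The linear rule $bz/(1+b)$ has risk $b/(1+b)$ per coordinate, and it differs from $\pi_b(z)$ by at most $b^2(|z|+|z|^3)$. By orthogonality, the first term of (A.7) is at least
$$n_iE\frac b{1+b}-Cn_i\omega_i^4,\qquad\text{where }n_i\omega_i^4\le2Q^2\omega_i^2\le2M^{-1/15}.$$

Let $b,b'$ be the two possible values, and let $p,p'$ be the corresponding densities of the block. The second term of (A.7) is at least
$$\frac14\int\min(p,p')\,\|\pi_b-\pi_{b'}\|^2 .$$
For $b\le1$ we have $\partial_b|\pi_b(z)|\ge\frac12\tanh|z|$. Since $n_i(b-b')^2\ge1$, the law of large numbers gives $\|\pi_b-\pi_{b'}\|^2\ge c$ with $p$-probability tending to one, uniformly over blocks.

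Let $\varphi$ be the standard normal density. One coordinate has density $p_b(z)=\varphi(z)e^{-b/2}\cosh(\sqrt b\,z)\ge e^{-1/2}\varphi(z)$, and
$$\int\frac{(p_b-p_{b'})^2}\varphi=\sum_{r\ge1}\frac{(b^r-b'^r)^2}{(2r)!}\le C(b-b')^2 .$$
Since $n_i(b-b')^2\le2$, it follows that $\mathrm{KL}(p,p')\le C$. By Tsybakov (2009, Lemma 2.6), $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}(p,p')}\ge c$. So the second term of (A.7) is at least $c$.

Summing over blocks gives $E\Delta-EG(\hat\mu)\ge cKQ\ge c\,\delta^{1/3}(\log M)^{2/3}$ for every $\hat\mu$. Now apply (A.6) and $E\Delta\le C\delta$. ∎

### A.4 Proof of Theorem 3

We keep the common setup of A.3. Call the expected contribution of a block to $R(m^*)$, minus its Bayes risk, the *value* of the block. The numerator of (A.6) is at most the sum of the values. The leading coordinates have value at most $CM^{-1/2}$.

*One coordinate with negative value.* The next coordinate equals $1/20$ with probability $1-p$, and $2+1/20$ with probability $p=0.01$. Its expected contribution to $R(m^*)$ is at most $0.0125$. If $p_0,p_1$ are the two normal densities, Jensen's inequality shows that its Bayes risk is
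$$4p(1-p)\int\frac{p_1}{1-p+p\,p_1/p_0}\ge\frac{4p(1-p)}{1-p+pe^4}>0.0255 .$$
Its value is therefore below $-0.013$.

*Segments with hidden scales.* Mixing over scales follows an idea of Spokoiny (1996). Fix a small $\eta>0$ and put
$$A=2u_*,\qquad k=\lceil(1+\eta)\delta/A\rceil,\qquad J=\frac{\log(M/8)}{k+1}.$$
By taking $c_\epsilon$ small we can make both $J$ and $M$ as large as needed. Below, $o(1)$ refers to $J\to\infty$ and is uniform over segments.

Append $k$ independent segments. Segment $i$ has length $\lceil e^{(i+1)J}\rceil$. Draw $x$ uniformly from $[iJ+\sqrt J,(i+1)J]$ and set
$$b_j=\begin{cases}\sqrt A\,e^{-x/2}&\text{on the first }\lceil e^x\rceil\text{ coordinates},\\ \sqrt A\,e^{-\{(i+1)J+\sqrt J\}/2}&\text{on the rest}.\end{cases}$$
Use independent fair signs. The total length is at most $M/2$, and the whole sequence $(b_m)$ is non-increasing. For two draws $b,b'$ of a segment,
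$$\langle b,b'\rangle=Ae^{-|x-x'|/2}+O(e^{-\sqrt J/2}).\tag{A.8}$$
In particular, each segment contributes $A+o(1)$ to $\Delta$. Hence $\delta\le\Delta\le C\delta$, and the prior is supported on $\mathcal U(\delta)$.

*The value of a segment.* Let $P_0$ and $E_0$ refer to standard normal $z$. Let $\Lambda(z)=E_\xi\exp(\langle\xi,z\rangle-\|\xi\|^2/2)$ be the marginal likelihood ratio. The oracle MS discards the segment, so its value is
$$E\|E(\xi\mid z)\|^2=E_0\big(\|\nabla\Lambda\|^2/\Lambda\big).$$

Let $\xi'$ be an independent copy of $\xi$. Averaging over the signs, and using $\tanh u\le u$ and $\cosh u\le e^{u^2/2}$ for $u\ge0$, gives
$$E_0\|\nabla\Lambda\|^2=E\langle\xi,\xi'\rangle e^{\langle\xi,\xi'\rangle}\le E\langle b,b'\rangle e^{\langle b,b'\rangle/2}.$$
By (A.8), the right side is at most
$$\frac{1+o(1)}J\int_{\mathbb R}Ae^{-|x|/2}\exp\big(\tfrac A2e^{-|x|/2}\big)dx=\frac{8(e^{u_*}-1)+o(1)}J=\frac{2\kappa A^2+o(1)}J .$$

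It remains to remove the denominator $\Lambda$. Paouris and Valettas (2018) proved that a square integrable convex function $f$ of a standard Gaussian vector satisfies
$$P\{f\le Ef-t\sqrt{\mathrm{var}f}\}\le e^{-ct^2},\qquad t>1 .$$
The function $\Lambda$ is convex with $E_0\Lambda=1$. The Gaussian Poincaré inequality gives $\mathrm{var}_0\Lambda\le E_0\|\nabla\Lambda\|^2\le C/J$. Hence $\mathcal B=\{\Lambda<1-J^{-1/4}\}$ has $P_0(\mathcal B)\le e^{-c\sqrt J}$. Its marginal probability is no larger, because $\Lambda<1$ on $\mathcal B$.

By Jensen's inequality,
$$E\|E(\xi\mid z)\|^4\le E\|E(\xi\mid z,b)\|^4\le E\Big(\sum_jb_j^2z_j^2\Big)^2\le C .$$
By Cauchy–Schwarz, $\mathcal B$ contributes $o(1/J)$ to the value. So the value of a segment is at most $\{2\kappa A^2+o(1)\}/J$.

*Conclusion.* We have $A^2k(k+1)\le(1+\eta)^3\delta^2+C/\eta$. Choosing first $\eta$ and then $c_\epsilon$ small, the sum of all values is at most
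$$(1+\epsilon)\frac{2\kappa\delta^2}{\log M}-0.01 .$$
Now apply (A.6) and $\delta\le E\Delta\le C\delta$. ∎

### A.5 Two Lemmas and Their Proofs

The first lemma shows that a fixed share of $\Delta_0$ can be realized without a logarithmic cost.

**Lemma A.2.** *Under Assumption 1, $G\{P(\hat w_{5/4})y\}\ge\Delta_0/20-C$.*

*Proof.* For $0<t<4/5$ put $t'=t-t^2/2$. Then $t/2\le t'<1/2$, and
$$\tfrac54tS-v=\Big(1+\frac1{2t}\Big)\hat f_t-\frac1{2t}\hat f_{t'} .$$
We have $\hat f_t(\hat k_t)\le\hat f_t(k_t)$. Since $1/(2t)\ge1/(4t')$, we also have
$$\Big(-\frac{\hat f_{t'}}{2t}-U\Big)(\hat k_t)\le\Big(-\frac{\hat f_{t'}}{2t}-U\Big)(k_{t'})+Z_{t'} .$$
So the integrand in (A.3) has expectation at most
$$H(t)+\frac t4\cdot\frac{H(t)-H(t')}{t-t'}+EZ_{t'}\le\frac32H(t)-\frac12H(t/2)+EZ_{t'},$$
by the concavity of $H$.

Integrate, and use $dt'/dt\ge1/5$ and Lemma A.1. The realized gain is at least $\sum_ms_m\Gamma(\tau_m)-CN^{1/3}$, where
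$$\Gamma(\tau)=\tfrac{15}8(\tfrac45-\tau)_+^2-\tfrac54(\tfrac25-\tau)_+^2-(1-2\tau)_+ .$$
This function is at least $\frac58\tau^2$ on $[0,\frac12]$, at least $\frac3{40}(1-\tau)^2$ on $[\frac12,\frac34]$, and nonnegative on $[\frac34,1]$. Hence the sum is at least $\frac3{40}\Delta_0$, and the lemma follows. ∎

From now on Assumptions 1–3 hold, and constants may depend on $\eta=\epsilon/8$.

*Choice of $x_0$.* For standard normal $\zeta$ and $h\ge0$, put
$$\Phi(h)=E\phi(h+\sqrt2\,\zeta),\qquad\bar\Phi(h)=\int_0^1\Phi(hu)\,du .$$
Both are increasing and convex, and $\bar\Phi(0)\le1$. As $x_0\to\infty$, $\bar\Phi(h)$ increases, locally uniformly, to
$$(e^{ah}-1)/(ah)\ge\max(1,a\kappa h).$$
Pick $h_0$ at which this limit exceeds $1+2a\kappa h_0$. For $x_0$ large, convexity and uniform convergence on $[0,h_0]$ give
$$\bar\Phi(h)\ge2a\kappa h\quad(h\ge h_0),\qquad\bar\Phi(h)\ge(1-\eta)a\kappa h\quad(h\ge0).\tag{A.9}$$

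*Change of origin.* Now $\tau_m=1/(1+b_m)$. Let $k_0=k_{3/4}$, and shift the indices so that $k_0$ becomes $0$. The last index becomes $M'=M-k_0$, and $b_j<1/3$ for $j\ge1$. With $z_j=\xi_j+\zeta_j$ as in A.3, define
$$\Delta_1=\sum_{j\ge1}b_j^2,\qquad T_l=l^{-1/2}\sum_{j=1}^l(z_j^2-1),\qquad h_l=ET_l,$$
$$g_j=\sum_{l=j}^{M'}l^{-3/2}\phi(T_l),\qquad q_j=\xi_jz_j\tanh(\xi_jz_j).$$
Empty sums are zero. Note that $\Delta\le\Delta_0+\Delta_1$ and $h_l\le\sqrt{\Delta_1}$. Also $q_j=E(\xi_jz_j\mid|z_j|)$, so $Eq_j=b_j$, and $0\le q_j\le b_jz_j^2$.

**Lemma A.3.** *Under Assumptions 1–3,*
$$E\sum_{j\ge1}g_jq_j\ge4a\kappa(1-\eta)\Delta_1-C\sqrt{\Delta_1},\tag{A.10}$$
$$E\sum_{j\ge1}g_j^2z_j^2\le8a^2\kappa(1+\eta)\log M+C(1+\Delta_1).\tag{A.11}$$

*Proof.* We may assume $M'\ge1$. Let $T_l^0=l^{-1/2}\sum_{j=1}^l(\zeta_j^2-1)$, so that
$$T_l=h_l+T_l^0+2l^{-1/2}\sum_{j=1}^l\xi_j\zeta_j .$$

*Proof of (A.10).* For $j\le l$, both $\phi(T_l)$ and $q_j$ increase with $|z_j|$. Hence $E\phi(T_l)q_j\ge b_jE\phi(T_l)$. By convexity and the symmetry $\zeta\mapsto-\zeta$, we have $E\phi(T_l)\ge E\phi(h_l+T_l^0)$.

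The mean central limit theorem (Esseen, 1958) states that a standardized sum of $l$ i.i.d. variables with finite third moment is within $O(l^{-1/2})$ of its normal limit in Wasserstein-1 distance. Since $\phi$ is Lipschitz, $E\phi(T_l)\ge\Phi(h_l)-Cl^{-1/2}$. Therefore
$$E\sum_jg_jq_j\ge\sum_{l=1}^{M'}l^{-1}h_l\Phi(h_l)-C\sqrt{\Delta_1}.$$

Set $b_{M'+1}=0$, and for $0<x\le M'$ put
$$B(x)=\int_0^xb_{\lceil u\rceil}du=\sum_{d=1}^{M'}(b_d-b_{d+1})\min(d,x),\qquad h(x)=\frac{B(x)}{\sqrt x}.$$
Then $h(l)=h_l$, $h(x)\le\min(\sqrt x,\sqrt{\Delta_1})$ and $|h'(x)|\le h(x)/(2x)$. So $x^{-1}h(x)\Phi\{h(x)\}$ has derivative $O(\sqrt{\Delta_1}\,x^{-3/2})$ for $x\ge1$, and its integral over $(0,1)$ is $O(\sqrt{\Delta_1})$. Up to an error $C\sqrt{\Delta_1}$, we may thus replace the sum over $l$ by
$$\sum_d(b_d-b_{d+1})\int_0^{M'}x^{-3/2}\min(d,x)\,\Phi\{h(x)\}\,dx .$$

Since $B$ is concave and non-decreasing, $h(x)\ge h_d\min(\sqrt{x/d},\sqrt{d/x})$. Substituting for this minimum shows that the integral is at least
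$$2\sqrt d\Big(\int_0^1+\int_{\sqrt{d/M'}}^1\Big)\Phi(h_du)\,du\ge\sqrt d\,\big(4-2\sqrt{d/M'}\big)\bar\Phi(h_d).$$
Apply (A.9) separately for $h_d\ge h_0$ and $h_d<h_0$. In both cases the right side is at least
$$4a\kappa(1-\eta)B(d)-Cd/\sqrt{M'}.$$
Finally, $\sum_d(b_d-b_{d+1})B(d)=\Delta_1$ and $\sum_d(b_d-b_{d+1})d/\sqrt{M'}=h_{M'}\le\sqrt{\Delta_1}$. This proves (A.10).

*Proof of (A.11).* Put $\mathcal K(d,l)=(dl)^{-3/2}\min(d,l)$ and $\bar S_d=1+T_d/\sqrt d$. Then $\sum_l\mathcal K(d,l)\le C/d$, and the left side of (A.11) equals
$$\sum_{d,l}\mathcal K(d,l)\,E\{\phi(T_d)\phi(T_l)\bar S_{d\wedge l}\}.$$
Let $e_d=h_d+d^{-1/2}$. We have
$$\|T_d-T_d^0\|_3+\|\bar S_d-1\|_3\le Ce_d,\qquad\|\bar S_d\|_3+\|\phi(T_d^0)\|_3\le C .$$
By Hölder's inequality, each expectation is at most $E\phi(T_d^0)\phi(T_l^0)+C(e_d+e_l+e_de_l)$.

Hardy's inequality gives $\sum_dh_d^2/d=\sum_d\{B(d)/d\}^2\le4\Delta_1$. So the error terms sum to at most
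$$C\sum_d\frac{e_d+e_d^2}d\le C\sqrt{(1+\Delta_1)\log M}+C(1+\Delta_1)\le8a^2\kappa\eta\log M+C(1+\Delta_1).$$

For the main term, let $d\le l$ and write $a(T_d^0+T_l^0)=\sum_j\theta_j(\zeta_j^2-1)$. Here
$$0\le\theta_j\le2a/\sqrt d,\qquad\sum_j\theta_j^2=2a^2(1+\sqrt{d/l}).$$
Use $\phi(x)\le e^{ax-a^2}$, and $\log Ee^{\theta(\zeta^2-1)}\le\theta^2/(1-2\theta)$ for $0\le\theta<1/2$. For $d\ge64$ this gives
$$E\phi(T_d^0)\phi(T_l^0)\le\exp(u_*\sqrt{d/l})+Cd^{-1/2}.$$
The same bound holds for $d<64$, because the left side is bounded. Moreover,
$$\sum_{d\le l}d^{-1/2}e^{u_*\sqrt{d/l}}\le e^{u_*/\sqrt l}\int_0^lx^{-1/2}e^{u_*\sqrt{x/l}}dx=2\kappa u_*\sqrt l\,e^{u_*/\sqrt l}.$$
Hence the main term is at most $4\kappa u_*\log M+C=8a^2\kappa\log M+C$. ∎

### A.6 Proof of Theorem 4

Lemma A.3 concerns the deterministic origin $k_0$, whereas $\check\mu$ starts from $\hat m$. We show that this makes little difference. In the shifted indices let $r=\hat m-k_0$, and write $\hat\gamma_j=\min(1,\lambda\hat g_j)$ for $j>r$, where $\hat g_j$ is the sum in the definition of $\hat\gamma_j$. The optimality of $\hat m$ gives
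$$\sum_{j=r+1}^lz_j^2\le2(l-r)\qquad(l>r).\tag{A.12}$$

*Step 1: locating $\hat m$.* Let $Y$ be the least integer with $Y\ge2|r|+1$ such that
$$\sum_{j=1}^dz_j^2\le2\max(d,Y)\qquad(1\le d\le M').$$
Since $b_j<1/3$ for $j\ge1$, Chernoff's bound gives $P(\sum_{j=1}^dz_j^2\ge2x)\le e^{-cx}$ for $x\ge d$. In particular, $P(r=d)\le e^{-cd}$ for $d\ge1$.

In the original indices, every $m$ with $1/3\le b_m<3$ and $m\ge2$ contributes at least $1/12$ to $\Delta_0$. So $k_0-k_{1/4}\le12\Delta_0$. If $\hat m=k_{1/4}-d$, then $d$ specified variables $z_m^2$ with $b_m\ge3$ have sum at most $2d$. This has probability at most $e^{-cd}$. Together these bounds give
$$\|Y\|_2\le CN.$$

*Step 2: comparing $\hat g$ with $g$.* The $l$th summands of $g_j$ and $\hat g_j$ are values of the function $(d,u)\mapsto d^{-3/2}\phi(u/\sqrt d)$. For $l\ge Y$, (A.12) and the definition of $Y$ show that both arguments lie in the region
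$$l/2\le d\le3l/2,\qquad|u|\le3l/2,$$
and that they differ by at most $2Y$ in each coordinate. Both partial derivatives are $O(l^{-2})$ in this region. Therefore
$$|\hat g_j-g_j|\le CY/j\qquad(j\ge Y).\tag{A.13}$$
By (A.12), the $l$th summand of $\hat g_j$ is always at most $C/(l-r)$. Hence
$$\hat g_j\le g_Y+C\Big(1+\log\frac{2Y}{j-r}\Big)\qquad(r<j<Y).\tag{A.14}$$
Since $\phi$ is Lipschitz, we also have
$$g_j\le C\sqrt{\Delta_1/j}+\Xi,\qquad\Xi=C\sum_ll^{-3/2}(1+|T_l-h_l|),\qquad\|\Xi\|_4\le C.\tag{A.15}$$

*Step 3: the gain of $\check\mu$.* We have
$$L(\hat m)-\|\check\mu-\mu\|^2=\sum_{j>r}(2\hat\gamma_j\xi_jz_j-\hat\gamma_j^2z_j^2).$$
The quantities $r$, $Y$ and $\hat\gamma_j$ depend only on $(|z_j|)$. Conditioning on these replaces $\xi_jz_j$ by $q_j\ge0$. For $j\ge1$ we have $q_j\le z_j^2$, so truncating $\lambda\hat g_j$ at one can only increase the $j$th term. With (A.5),
$$G(\check\mu)\ge2\lambda E\sum_{j\ge Y}\hat g_jq_j-\lambda^2E\sum_{j>r}\hat g_j^2z_j^2-C\sqrt N.\tag{A.16}$$

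For the linear term, (A.13), (A.15) and Cauchy–Schwarz give
$$\sum_{j\ge1}g_jq_j-\sum_{j\ge Y}\hat g_jq_j\le C\Big(Y\sum_{j\ge1}q_j^2\Big)^{1/2}+C\sqrt{\Delta_1}\sum_{1\le j<Y}\frac{z_j^2}{\sqrt j}+2\Xi Y .$$
Here $E\sum_{j\ge1}q_j^2\le C\Delta_1$, and $E\{z_j^21(Y>j)\}\le C\min(1,N/j)$ by Step 1. The right side therefore has expectation at most $C(\sqrt{N\Delta_1}+N)$. By (A.10),
$$E\sum_{j\ge Y}\hat g_jq_j\ge4a\kappa(1-2\eta)\Delta_1-CN.\tag{A.17}$$

For the quadratic term, (A.12) and summation by parts give $\sum_{j>r}c_jz_j^2\le2\sum_{j>r}c_j$ for every nonnegative non-increasing sequence $(c_j)$. Apply this to the squared bounds in (A.13) and (A.14), extending the former by a constant to the left of $Y$. We get
$$\sum_{j>r}\hat g_j^2z_j^2\le(1+\eta)\sum_{j\ge1}g_j^2z_j^2+CY(1+g_Y^2).$$
By (A.15), the last term has expectation at most $C(N+\Delta_1)$. By (A.11),
$$E\sum_{j>r}\hat g_j^2z_j^2\le8a^2\kappa(1+3\eta)\log M+C(N+\Delta_1).\tag{A.18}$$

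*Step 4: mixing.* Take $c_\epsilon$, and hence $\lambda$, small enough. Then (A.16)–(A.18) give
$$G(\check\mu)\ge8a\kappa\lambda(1-3\eta)\Delta_1-8a^2\kappa\lambda^2(1+3\eta)\log M-C(\sqrt N+\lambda N).$$
Convexity of the loss and Lemma A.2 give $G(\tilde\mu)\ge(1-\eta)G(\check\mu)+\eta\Delta_0/20-C$. For small $\lambda$,
$$\eta\Delta_0/20-C(\sqrt N+\lambda N)\ge8a\kappa\lambda\Delta_0-C_\epsilon .$$
Since $\Delta\le\Delta_0+\Delta_1$, we conclude that
$$G(\tilde\mu)\ge8a\kappa\lambda(1-4\eta)\Delta-8a^2\kappa\lambda^2(1+3\eta)\log M-C_\epsilon .$$
Substituting $\lambda=\delta/(2a\log M)$ and $\eta=\epsilon/8$ proves the first claim. Dividing by $\Delta\ge\delta$ proves the second. ∎
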